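# The Price of Stability of Single-Peaked Jump Schelling Games: Asymptotically Tight Bounds and a Threshold for Small Minorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Single-Peaked Jump Schelling Game, $r$ red and $b\le r$ blue agents occupy nodes of a graph. They jump to empty nodes in search of a neighborhood in which their own color has share $\Lambda$. With respect to the degree of integration, the Price of Anarchy is at most the maximum degree $\Delta$. The known lower bound on the Price of Stability is about $\Delta/2$ and assumes $\Lambda\ge\frac12$.

We show that the worst-case Price of Stability is $\Theta(\Delta)$ for all peaks, with absolute constants, and that it is at least $\Delta-1/\Delta$ whenever $\Delta\ge4/\Lambda$. Our main result is a threshold for games with a small minority, that is, with $r>\Delta b$. For $\Lambda\le 1/(\Delta+1)$ these games always have equilibria, and their worst-case Price of Stability is $\Theta(\sqrt\Delta)$. Already for $\Lambda\ge1/\Delta$ it is $\Theta(\Delta)$. Finally, for linear utilities and every fixed peak, the worst-case utilitarian Price of Stability is $\Theta(\Delta^2)$, even on regular graphs. This supplies lower bounds that Friedrich, Lenzner, Molitor and Seifert left open.

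## 1 Introduction

Many cities are divided into areas whose residents resemble each other in ethnicity or income. Schelling [1971] showed that mild individual preferences about one's direct neighbors suffice to produce such patterns. In game-theoretic versions of his model, agents choose nodes of a graph strategically, and one asks how segregated the stable states are.

Bilò et al. [2022] and Friedrich et al. [2023] consider agents who prefer mixed neighborhoods, and they find that even these agents can end up in strongly segregated equilibria. A bad equilibrium may be a mere coordination failure, which a planner could avoid by proposing a better one. We study how much such a planner can achieve in the jump version of the game.

In general, the best equilibrium has essentially no better guarantee than the worst one. For a small minority, however, the answer depends on whether the graph has a node at which an agent can be outnumbered by more than she likes.

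**Model.** We use the model of Friedrich et al. [2023]. A *game* $(G,r,b,\Lambda)$ consists of a connected graph $G=(V,E)$, numbers $r\ge b\ge1$ of red and blue agents, and a *peak* $\Lambda\in(0,1)$. A *strategy profile* $\sigma$ puts the $n=r+b$ agents on distinct nodes and leaves $e=|V|-n\ge1$ nodes empty. We write $\delta(v)$ for the degree of $v$ and $\Delta_G$ for the maximum degree. For $S\subseteq V$, let $\delta_S(v)$ be the number of neighbors of $v$ in $S$, and let $N[S]$ consist of $S$ and all its neighbors.

Let $f_i(\sigma)$ be the share of agent $i$'s color among $i$ herself and the agents adjacent to her. Her utility is $p(f_i(\sigma))$. The function $p$ increases strictly on $[0,\Lambda]$ from $p(0)=0$ to $p(\Lambda)=1$, and $p(f)=p\big(\frac{\Lambda(1-f)}{1-\Lambda}\big)$ for $f\ge\Lambda$. It is *linear* if $p(f)=f/\Lambda$ on $[0,\Lambda]$. A profile is a *Nash equilibrium* (NE) if no agent strictly gains by jumping to an empty node.

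An agent with $f_i(\sigma)=1$ is *segregated*. The *degree of integration* $\mathrm{DoI}(\sigma)$ counts all other agents. For a game that has a NE, the *Price of Stability* (PoS) is the maximum DoI of a profile divided by the maximum DoI of a NE. The *Price of Anarchy* (PoA) uses the minimum DoI of a NE instead. Replacing the DoI by the sum of utilities gives $\mathrm{PoS}^U$ and $\mathrm{PoA}^U$.

A game has a *small minority* if $r>\Delta_G\,b$. Let $\mathrm{PoS}(\Delta,\Lambda)$ be the supremum of the PoS over all games with peak $\Lambda$ and $\Delta_G\le\Delta$ that have a NE. Let $\mathrm{PoS}_{\rm small}(\Delta,\Lambda)$ be the same supremum restricted to games with a small minority.

**Related Work.** Strategic Schelling games with monotone utilities were studied by Chauhan et al. [2018] and by Agarwal et al. [2021], who introduced the DoI. Bilò et al. [2022] introduced single-peaked utilities for the swap version. They prove a PoS lower bound of $\Omega(\sqrt{n\Lambda})$ on general graphs. Using $k$-cuts, they also show that the PoS is constant on almost regular graphs for every fixed $\Lambda\le\frac12$.

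Closest to this paper is the work of Friedrich et al. [2023] on the jump version. We cite it with the numbering of the arXiv version and use two of its results (Theorems 4.3 and 4.12), the first of which adapts an argument of Bilò et al.:
$$\mathrm{PoA}\le\Delta_G,\qquad\text{and for linear }p,\quad \mathrm{PoA}^U\le\max\{\Lambda,1-\Lambda\}\,\Delta_G(\Delta_G+1).\tag{1}$$
Their PoA lower bounds are $\Delta_G-1$ in general and about $\Delta_G/2$ on regular graphs. Their PoS lower bound is about $\Delta_G/2$, for $\Lambda\ge\frac12$ and a single blue agent. They give a game with $\mathrm{PoA}^U$ linear in $\Delta_G$ and list utilitarian lower bounds as an open direction.

Later papers consider jump games with other preferences. Narayanan et al. [2023] let agents maximize the fraction of neighbors of other types, and they prove a utilitarian PoS lower bound of $65/62$. Narayanan et al. [2025] let agents maximize the number of other types they see. Deligkas et al. [2026] study anonymous preferences, including single-peaked ones. We are not aware of later improvements of the PoS bounds in the present model.

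**Our Contribution.** For $\Delta\ge8000$ we obtain the following ranges (Corollary 3.7). We have not optimized the constants.

| | $\Lambda\le\frac1{\Delta+1}$ | $\Lambda\ge\frac1\Delta$ |
|---|---|---|
| $\mathrm{PoS}_{\rm small}(\Delta,\Lambda)$ | $[\sqrt\Delta/6,\ 5\sqrt\Delta]$ | $[\Delta/9,\ \Delta]$ |
| $\mathrm{PoS}(\Delta,\Lambda)$ | $[\Delta/30,\ \Delta]$ | $[\Delta/9,\ \Delta]$ |

Thus, for a small minority, moving the peak from $1/(\Delta+1)$ to $1/\Delta$ raises the worst-case PoS from order $\sqrt\Delta$ to order $\Delta$. Guaranteed existence of equilibria is lost at the same step. The square-root bound needs only that no $b$ nodes dominate more than $n$ nodes, and we show that it fails if they may dominate $n+1$.

For larger degrees we also determine the leading constant. If $\Delta\ge4/\Lambda$, the PoS can be $\Delta-1/\Delta$, which exceeds even the previous PoA lower bound. If $\Delta\ge\max\{2000,22/\Lambda\}$, it can be at least $\Delta-12/\Lambda$ on regular graphs. The same regular graphs show that the quadratic bound in (1) has the right order for every fixed peak, even for the best equilibrium.

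The linear lower bounds for small minorities share one idea. We choose a large graph in which every placement leaves some empty node that is attractive to the blue agents. The only place where they do at least as well is a small gadget, and there they meet few red agents.

## 2 Existence of Equilibria

In this section we describe the equilibria of games with a small minority. We then show that they can fail to exist just above the threshold, and that they always exist below it.

An agent with $o$ neighbors of the other color and $s$ neighbors of her own color has *ratio* $x=o/(s+1)$. Then $f_i=1/(1+x)$, and her utility is $p(\Lambda\,u(x))$, where
$$u(x)=\min\left\{\frac1{\Lambda(1+x)},\ \frac{x}{(1-\Lambda)(1+x)}\right\}.$$
Hence agents compare positions by $u$, and for linear $p$ the utility equals $u(x)$. Put $t=(1-\Lambda)/\Lambda$. The function $u$ increases strictly on $[0,t]$, where it equals the second term, and it decreases strictly on $[t,\infty)$. Moreover, $u(0)=0$ and $u(1)>\frac12$. If $\Lambda\le1/(\Delta_G+1)$, then $t\ge\Delta_G$, so all agents simply maximize their ratio.

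We call a profile *sealed* if no blue agent is adjacent to an empty node. Several equilibria constructed by Friedrich et al. are of this kind. For an empty node $w$, let $\kappa(w)$ be its number of red neighbors.

**Lemma 2.1.** *A sealed profile is a NE if and only if $u(x)\ge u(\kappa(w))$ for the ratio $x$ of every blue agent and every empty node $w$. In a game with a small minority, every NE is sealed.*

*Proof.* In a sealed profile, a red agent who jumps gets ratio $0$, and a blue agent who jumps to $w$ gets ratio $\kappa(w)$. This proves the first claim. If $r>\Delta_Gb$, then every profile contains a segregated red agent. She would gain by jumping to any empty node adjacent to a blue agent. ∎

Several of our constructions use the following graphs.

**Lemma 2.2.** *Let $D\ge3$ and $g$ be integers. For every sufficiently large multiple $m$ of $20$, there is a connected $D$-regular graph $H$ with $m$ nodes and girth greater than $g$. If $D\ge2000$, we can also require the following. For every set $S$ of $\gamma m$ nodes, all but at most $m/20$ nodes $v$ satisfy*
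$$(\gamma-0.1)D<\delta_S(v)<(\gamma+0.1)D.\tag{2}$$

*Proof.* Fix $\lambda$ with $2\sqrt{D-1}<\lambda<\min\{D,2\sqrt D\}$, and take a uniformly random $D$-regular graph on $m$ nodes. With probability tending to $1$, all adjacency eigenvalues other than the largest one have absolute value at most $\lambda$ [Friedman 2008; Bordenave 2020]. The probability that the girth exceeds $g$ tends to a positive constant [Bollobás 1980]. So for large $m$ some graph $H$ has both properties. It is connected since $\lambda<D$.

The vector $\mathbf 1_S-\gamma\mathbf 1$ is orthogonal to $\mathbf 1$ and has squared norm $\gamma(1-\gamma)m\le m/4$. Applying the adjacency matrix gives
$$\sum_v(\delta_S(v)-\gamma D)^2\le\lambda^2m/4\le Dm.$$
Hence at most $100m/D$ nodes violate (2), which is at most $m/20$ for $D\ge2000$. ∎

We call $H$ a *host graph*. We always choose $m$ sufficiently large after fixing $D$, $g$ and $b$.

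The next lemma shows that a degree just above $t$ can be bad for blue agents. Such an agent is outnumbered too much if she has no blue neighbor, and too little otherwise.

**Lemma 2.3.** *Let $\Lambda\le1/2000$ and $D=\lceil1/\Lambda\rceil$. A sealed profile is not a NE if it has a blue agent on a node of degree $D$ and an empty node $w$ with $0.6D<\kappa(w)<0.9D$.*

*Proof.* We have $D-2<t\le D-1$, and so $\frac{D-1}2<\kappa(w)<t$. If the blue agent has a blue neighbor, her ratio is at most $\frac{D-1}2$. Otherwise her ratio is $D$, and
$$u(D)=\frac{t}{(1-\Lambda)(D+1)}\le\frac{D-1}{(1-\Lambda)(D+1)}=u\Big(\frac{D-1}2\Big).$$
In both cases her ratio $x$ satisfies $u(x)\le u(\frac{D-1}2)<u(\kappa(w))$. ∎

**Theorem 2.4.** *For every $\Lambda\le1/2000$, some game with a small minority on a $\lceil1/\Lambda\rceil$-regular graph has no NE.*

*Proof.* Take a host graph of degree $D=\lceil1/\Lambda\rceil$, and let $b=1$ and $e=m/4$. A NE would be sealed. By (2), applied to the set of occupied nodes, one of its empty nodes $w$ would satisfy $0.65D<\kappa(w)<0.85D$. This contradicts Lemma 2.3. ∎

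We turn to the positive side. Define
$$M=\max\{|N[B]| : B\subseteq V,\ |B|=b\}.$$
A profile with blue agents on $B$ has DoI at most $|N[B]|$. So the optimal DoI is at most $M\le(\Delta_G+1)b$. In particular, a small minority implies $M<n$.

For $S\subseteq V$ let
$$\rho(S)=\min_{v\in S}\frac{\delta(v)-\delta_S(v)}{\delta_S(v)+1},\qquad\rho(\emptyset)=\infty.$$
This is the smallest ratio on $S$ when $S$ is blue and $N[S]\setminus S$ is red. Removing nodes from $S$ cannot decrease $\rho(S)$. For a nonempty independent set, $\rho$ is the smallest degree of a member.

Suppose that $M\le n$ and $|S|\le b$. A *completion* of $S$ is obtained as follows. As long as the current set has fewer than $b$ nodes, add a node of largest degree among those outside its closed neighborhood. Such a node exists because $M\le n<|V|$.

**Lemma 2.5.** *Let $\Lambda\le1/(\Delta_G+1)$ and $M\le n$. Let $B$ be a completion of a set $S$ with $|S|\le b$ and $\rho(S)>0$, and let*
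$$W=\{v\notin N[B]:\delta(v)>\rho(S)\}.$$
*If $|N[B]|+|W|\le n$, then there is a NE with DoI equal to $|N[B]|$.*

*Proof.* Put the blue agents on $B$, red agents on $(N[B]\setminus B)\cup W$, and the remaining red agents anywhere. This profile is sealed. Let $w$ be an empty node.

No node of $B\setminus S$ has a neighbor in $B$. Hence a blue agent on $S$ has ratio at least $\rho(S)\ge\delta(w)$. A blue agent on $v\in B\setminus S$ has ratio $\delta(v)$, and $\delta(v)\ge\delta(w)$ because $w$ was available when $v$ was added. Since $\kappa(w)\le\delta(w)$ and agents maximize their ratio, the profile is a NE by Lemma 2.1. All blue ratios are positive, so exactly the agents on $N[B]$ are non-segregated. ∎

For $S=\emptyset$ the set $W$ is empty, and the first node added has degree $\Delta_G$. This yields existence.

**Corollary 2.6.** *Every game with $\Lambda\le1/(\Delta_G+1)$ and $M\le n$ has a NE with DoI at least $\max\{b,\Delta_G+1\}$.*

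## 3 Price of Stability

We first prove linear lower bounds above the threshold. We then treat peaks below the threshold, and we close with the utilitarian welfare.

### 3.1 Peaks Above the Threshold

Given a host graph $H$ of degree $D$, let $H^-$ be the connected graph obtained by deleting an edge $\{y,y'\}$ that lies on a cycle. We will attach gadgets at $y$ and $y'$.

For large $m$, the graph $H$ contains any prescribed number of nodes that have distance at least five from each other and from $y$ and $y'$. We call them *remote*. A *spread profile* has all blue agents on remote nodes and red agents on all their neighbors. It exists whenever $r\ge Db$, and its DoI is $(D+1)b$.

Our first bound is within $1/\Delta$ of the upper bound (1). Its gadget is the star from the PoA example of Friedrich et al. [2023, Theorem 4.4]. The host graph forces every equilibrium to use it.

**Theorem 3.1.** *For every $\Lambda$ and every integer $\Delta\ge4/\Lambda$, there is a game with a small minority and $\Delta_G=\Delta$ that has a NE and satisfies $\mathrm{PoS}=\Delta-1/\Delta$.*

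*Proof.* Let $b=\Delta-1$ and $r=\Delta b+1$, so that $n=\Delta^2$. Take a host graph of degree $\Delta$ and girth greater than $\Delta^3$. We obtain $G$ from $H^-$ by adding a node $z$ that is adjacent to $y$ and to $b$ new leaves.

Put the blue agents on the leaves, one red agent on $z$, and the other red agents on remote nodes. This profile is sealed, all blue ratios equal $1$, and $\kappa(w)\in\{0,1\}$ for all empty nodes $w$. So it is a NE.

Now consider any NE. It is sealed by Lemma 2.1. The edges of $H^-$ with an occupied endpoint form a nonempty graph with at most $\Delta^3$ edges, and hence a forest. Occupied nodes have degree at least $\Delta-1$ in this forest, so its leaves are empty. There are at least two of them. A leaf $w\ne y$ of the forest has exactly one occupied neighbor in $G$, so $\kappa(w)=1$. Consequently, the ratio $x$ of every blue agent satisfies $u(x)\ge u(1)>\frac12$.

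Suppose that $H^-$ contains blue agents. Their nodes induce a forest, which has an isolated node or a leaf other than $y$. The agent on that node has at least $\Delta-1$ neighbors, all of them occupied and at most one of them blue. Thus $1+x\ge\Delta/2$, and $u(x)\le 2/(\Lambda\Delta)\le\frac12$, a contradiction.

So all blue agents are on $z$ or on the new leaves. If $z$ were blue, a blue agent on a leaf would have ratio $0$. Hence the blue agents occupy exactly the leaves, and the DoI is $b+1=\Delta$. A spread profile has DoI $(\Delta+1)b=\Delta^2-1$, which is optimal. ∎

Regularity of the graph does not improve the leading constant.

**Theorem 3.2.** *For every $\Lambda$ and every integer $\Delta\ge\max\{2000,22/\Lambda\}$, there is a game with a small minority on a $\Delta$-regular graph that has a NE and satisfies $\mathrm{PoS}\ge\Delta-12/\Lambda$.*

*Proof.* Let $c=\lceil10/\Lambda\rceil$ and $b=\Delta+1-c$. Since $c\le11/\Lambda$, we have $b\ge\Delta/2$. Take a host graph of degree $\Delta$ and girth greater than $b$. Let $K$ be a clique on $\Delta+1$ new nodes with one edge $\{z,z'\}$ removed. Join $K$ to $H^-$ by the edges $\{y,z\}$ and $\{y',z'\}$. The resulting graph $G$ is connected and $\Delta$-regular. Set $n=m/4+\Delta+1$. For large $m$ the minority is small.

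We first construct a NE. Choose any set $S$ of $m/5$ nodes of $H$. Add all nodes that violate (2) for $S$, and then arbitrary nodes of $H$ until there are $m/4$. Put red agents on these nodes. Put the blue agents on $K\setminus\{z,z'\}$ and red agents on the other $c$ nodes of $K$.

This profile is sealed. Every empty node $w$ has $\kappa(w)>\Delta/10$. This includes $y$ and $y'$, since each of them has a red neighbor in $K$ in place of the deleted edge. Every blue agent has ratio $c/b$, and
$$u(c/b)=\min\left\{\frac{b}{\Lambda(\Delta+1)},\frac{c}{(1-\Lambda)(\Delta+1)}\right\}\ge\frac{10}{\Lambda(\Delta+1)}\ge u(\kappa(w)).$$
So the profile is a NE.

Now consider any NE, which is sealed. For large $m$, the occupied share of $H$ lies in $[0.25,0.3]$. By (2), some empty node $w\notin\{y,y'\}$ of $H$ satisfies
$$t<0.15\Delta<\kappa(w)<0.4\Delta.$$
Suppose that $H^-$ contains blue agents, and take a component of the forest they induce in $H^-$. It does not contain both $y$ and $y'$, since otherwise $H$ would have a cycle of length at most $b$. So it is a single node, or it has a leaf outside $\{y,y'\}$. Either way, some blue agent has at most one blue neighbor in $G$. Her ratio is at least $\frac{\Delta-1}2>\kappa(w)>t$, so she gains by jumping to $w$.

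Thus in every NE all blue agents are in $K$, and the DoI is at most $|N[K]|=\Delta+3$. Comparing with a spread profile gives
$$\mathrm{PoS}\ge\frac{(\Delta+1)b}{\Delta+3}\ge b-2\ge\Delta-\frac{12}\Lambda.\qquad∎$$

Both theorems need the degree to exceed $1/\Lambda$ by a constant factor. With Lemma 2.3 we get a linear bound already at degree $\lceil1/\Lambda\rceil$.

**Theorem 3.3.** *Let $\Lambda\le1/2000$ and $D=\lceil1/\Lambda\rceil$. There is a game with a small minority and all degrees in $\{D-2,D-1,D\}$ that has a NE and satisfies $\mathrm{PoS}\ge(D-1)/2$.*

*Proof.* Since $D-2<t\le D-1$, some $d\in\{D-2,D-1\}$ maximizes $u$ over the nonnegative integers. Let $b=D-1$. Take a host graph of degree $D$ and a complete bipartite graph with sides $A$ and $Z$, where $|A|=b$ and $|Z|=d$. We obtain $G$ by joining the nodes $y$ and $y'$ of $H^-$ to two distinct nodes of $Z$, with one edge each. All nodes of $H$ keep degree $D$. Set $e=m/4$. For large $m$ the minority is small.

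Put the blue agents on $A$, leave any $e$ nodes of $H$ empty, and fill the rest with red agents. This profile is sealed, and every blue agent has ratio $d$. Since each $\kappa(w)$ is an integer, it is a NE.

Now consider any NE, which is sealed. For large $m$, the occupied share of $H$ lies in $[0.75,0.8]$. So $H$ has at least $m/5$ empty nodes, and by (2) one of them, $w\notin\{y,y'\}$, has $0.65D<\kappa(w)<0.9D$. By Lemma 2.3, no blue agent is in $H$. The DoI is therefore at most $b+d+2\le2D$, whereas a spread profile has DoI $D^2-1$. ∎

### 3.2 Peaks Below the Threshold

We now prove that below the threshold a much better equilibrium exists, provided that $M\le n$. The proof starts from a locally optimal $k$-cut, a device that goes back to Lovász [1966]. Bilò et al. [2022] used $k$-cuts to bound the PoS of the swap version on almost regular graphs. Here the degrees are arbitrary, and we must also show that there are enough red agents to occupy every node that would attract a blue agent.

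**Theorem 3.4.** *Every game with $\Lambda\le1/(\Delta_G+1)$ and $M\le n$ satisfies*
$$\mathrm{PoS}\le2\big\lceil2\sqrt{\Delta_G+1}\,\big\rceil.$$
*In particular, this holds for every game with such a peak and a small minority.*

*Proof.* Write $\Delta=\Delta_G$, and let $k=\lceil2\sqrt{\Delta+1}\,\rceil\ge3$ and $T=M/(2k)$. It suffices to find a NE with DoI at least $T$. By Corollary 2.6 we may assume that $T>b$ and $T>\Delta+1$. Call a set $S$ *useful* if $|S|\le b$ and $|N[S]|\ge T$.

*Step 1: some useful set has $\rho\ge(k-1)/2$.* Partition $V$ into $k$ classes so that the number of edges inside classes is minimum. Every node $v$ has at most $\delta(v)/k$ neighbors in its own class, since otherwise moving it would decrease this number.

Let $B^*$ be a set of $b$ nodes with $|N[B^*]|=M$. Its nodes of degree less than $k$ dominate at most $bk<kT=M/2$ nodes. So its nodes of degree at least $k$ dominate more than $M/2$ nodes. Those among them that lie in one suitable class dominate at least $M/(2k)=T$ nodes, and thus form a useful set. For every member $v$ of this set, the quotient in the definition of $\rho$ is at least
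$$\frac{\delta(v)-\delta(v)/k}{\delta(v)/k+1}=\frac{(k-1)\,\delta(v)}{\delta(v)+k}\ge\frac{k-1}2.$$

*Step 2: an extremal choice.* Among the useful sets with largest $\rho$, let $S$ be one of smallest size. Removing a node does not decrease $\rho$, so it must destroy usefulness. Hence
$$|N[S]|<T+\Delta+1<2T.$$
Let $P=\{v\in V:\delta(v)>\rho(S)\}$. An independent subset of $P$ has larger $\rho$ than $S$, so it is not useful. That is,
$$|N[I]|<T\quad\text{for every independent set } I\subseteq P\text{ with }|I|\le b.\tag{3}$$

*Step 3: $|P|<T+M/3$.* Start with $I=\emptyset$. As long as some $v\in P\setminus N[I]$ satisfies $|N[\{v\}]\setminus N[I]|\ge T/b$, add it to $I$. The set $I$ stays independent. By (3), the process stops before $I$ has $b$ nodes, and at that point $|N[I]|<T$.

Consider a remaining node $v\in P\setminus N[I]$. Its closed neighborhood has more than $\rho(S)+1>k/2$ nodes. Fewer than
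$$\frac Tb\le\frac{\Delta+1}{2k}\le\frac k8$$
of them lie outside $N[I]$. So $v$ has more than $3k/8$ neighbors in $N[I]$. On the other hand, at most $\Delta T\le k^2T/4$ edges are incident to $N[I]$. Therefore
$$|P\setminus N[I]|\le\frac{k^2T/4}{3k/8}=\frac{2kT}3=\frac M3.$$

*Step 4: the equilibrium.* Let $B$ be a completion of $S$, and let $W=P\setminus N[B]$, as in Lemma 2.5. If $W=\emptyset$, then $|N[B]|+|W|\le M\le n$.

Otherwise, a node of $P$ was available throughout the completion. Then $B\setminus S$ is an independent subset of $P$, and (3) gives $|N[B\setminus S]|<T$. Hence
$$|N[B]|+|W|\le|N[S]|+|N[B\setminus S]|+|P|<4T+\frac M3=\frac{2M}k+\frac M3\le M\le n.$$
In both cases Lemma 2.5 provides a NE with DoI $|N[B]|\ge|N[S]|\ge T$. ∎

The square root cannot be improved. Our example is a clique with pendant groups of nodes, in the spirit of the PoS lower bound of Bilò et al. [2022].

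**Theorem 3.5.** *Let $q\ge2$ be an integer and $\Lambda\le1/(2q^2)$. There is a game with a small minority, $e=1$ and $\Delta_G=2q^2-1$ that has a NE and satisfies $\mathrm{PoS}\ge q/4$.*

*Proof.* Take a clique of $q^2$ nodes, called hubs. For each hub add $q$ cliques of $q$ nodes, and join all their nodes to that hub. We call these nodes pendant. Attach a long chain of cliques of size $q+1$ to one pendant node. The chain is attached by one edge, consecutive cliques are joined by one edge, and these edges are pairwise disjoint. Hubs have degree $2q^2-1$, and all other nodes have degree $q$ or $q+1$.

Let $b=q^2$ and $e=1$, and make the chain so long that the minority is small. A NE exists by Corollary 2.6.

Every NE is sealed, so its empty node has at least $q$ red neighbors. Hence every blue agent has ratio at least $q$. If $j\ge1$ hubs are blue, an agent on one of them has ratio at most $2q^2/j-1$. This forces $j\le2q^2/(q+1)<2q$. We count all hubs, the pendant nodes of the blue hubs, and the closed neighborhoods of the other blue agents, and obtain
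$$\mathrm{DoI}\le q^2+(2q-1)q^2+q^2(q+2)=q^2(3q+2).$$
With the blue agents on the hubs and the empty node in the chain, the DoI is $q^2(q^2+1)$. So $\mathrm{PoS}\ge\frac{q^2+1}{3q+2}\ge\frac q4$. ∎

Next we show that the hypothesis $M\le n$ of Theorem 3.4 cannot be relaxed by even one node. The construction contains three nodes on which two agents move in a cycle. Narayanan et al. [2023, Theorem 3.1] use a gadget of this shape, surrounded by stubborn agents. In our game all agents are strategic, and the cycle appears when the blue agents take the four nodes of large degree.

**Theorem 3.6.** *Let $\Delta\ge50$ and $\Lambda\le1/(\Delta+1)$. There is a game with $\Delta_G=\Delta$, $b=4$, $e=1$ and $M=n+1$ that has a NE and satisfies $\mathrm{PoS}\ge(\Delta+3)/30$.*

*Proof.* Take a complete bipartite graph between four hubs $h_1,\dots,h_4$ and a set $L$ of $\Delta-3\ge47$ nodes. Add three nodes:

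- $v_1$, adjacent to $h_1$, to $v_2$ and to one node of $L$;
- $v_2$, adjacent to all hubs, to $v_1$ and to eight nodes of $L$;
- $v_3$, adjacent to all hubs and to ten nodes of $L$.

The $19$ nodes of $L$ used here are distinct. The hub $h_1$ has the maximum degree $\Delta$, and all nodes other than the hubs have degree at most $14$. Let $b=4$ and $e=1$, so that $n=\Delta+3$. The hubs dominate the graph. Thus $M=n+1$, and any profile with four blue hubs has DoI $n$.

Put the blue agents and the empty node on five nodes of $L$ of degree four. By Lemma 2.1 this is a NE.

We claim that no NE has a blue hub. Consider a NE with empty node $w$, and recall that all agents maximize their ratio. If all four hubs are blue, the following table gives an improving jump to $w$.

| $w$ | red agent on | ratio before | ratio after |
|---|---|---|---|
| in $L$ | $v_1$ | at most $1/2$ | at least $2$ |
| $v_1$ | $v_2$ | $4/9$ | $1/2$ |
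| $v_2$ | $v_3$ | $4/11$ | $4/10$ |
| $v_3$ | $v_1$ | $1/3$ | $4/11$ |

Now suppose that one, two or three hubs are blue. If $w$ is a hub, take a blue agent who is not on a hub. Her ratio is at most $14$. On $w$ she would have at least $44$ red and at most two blue neighbors, and $44/3>14$.

So $w$ is not a hub, and some hub is red. The agent there has at most three blue and at least $43$ red neighbors, so her ratio is at most $3/44<1/14$. If $w$ had a blue neighbor, she would get ratio at least $1/14$ on $w$. Hence the profile is sealed. This implies $w=v_1$, since every other node outside the hubs is adjacent to all hubs.

Then $v_2$ is red and $\kappa(w)=3$, so every blue agent needs ratio at least $3$. A blue agent on $L$ has a blue hub among her at most five neighbors, and hence ratio at most $2$. The only remaining possibility is that three hubs and $v_3$ are blue. But then the agent on $v_3$ has ratio $11/4<3$. This proves the claim.

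Consequently, in a NE a non-segregated red agent is on a hub, on one of $v_1,v_2,v_3$, or on one of their $19$ neighbors in $L$. The DoI is at most $4+4+3+19=30$. ∎

Combining the bounds gives the threshold.

**Corollary 3.7.** *Let $\Delta\ge8000$ be an integer.*

1. *If $\Lambda\le1/(\Delta+1)$, then $\sqrt\Delta/6\le\mathrm{PoS}_{\rm small}(\Delta,\Lambda)\le5\sqrt\Delta$.*
2. *If $\Lambda\ge1/\Delta$, then $\Delta/9\le\mathrm{PoS}_{\rm small}(\Delta,\Lambda)\le\Delta$.*
3. *For every $\Lambda\in(0,1)$, we have $\Delta/30\le\mathrm{PoS}(\Delta,\Lambda)\le\Delta$.*

*Proof.* The first statement follows from Theorem 3.4 and from Theorem 3.5 with $q=\lfloor\sqrt{\Delta/2}\rfloor$. The other two upper bounds follow from (1).

For the second lower bound, use Theorem 3.1 if $\Lambda\ge4/\Delta$. Otherwise $2000\le\Delta/4<1/\Lambda\le\Delta$. Theorem 3.3 then gives a game with maximum degree at most $\Delta$ and PoS at least $(\Delta/4-1)/2\ge\Delta/9$.

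For the third lower bound, use the second if $\Lambda\ge1/\Delta$. Otherwise apply Theorem 3.6 with $\Delta-1$ in place of $\Delta$. ∎

### 3.3 The Utilitarian Welfare

The second bound in (1) is a product of two losses. Few agents may be non-segregated, and those agents may have low utility. We show that both losses can occur together in every equilibrium.

**Theorem 3.8.** *Let $p$ be linear and $\Delta\ge\max\{2000,22/\Lambda\}$. The game on a $\Delta$-regular graph from Theorem 3.2 satisfies*
$$\mathrm{PoS}^U\ge\frac{\Lambda(1-\Lambda)}{100}\,\Delta^2.$$
*Hence, for linear $p$ and every fixed peak, the worst-case $\mathrm{PoS}^U$ and $\mathrm{PoA}^U$ are both $\Theta(\Delta^2)$.*

*Proof.* We showed that in every NE all blue agents are in $K$. Each of them has at least $b-2$ blue neighbors and hence at most $c+1$ red ones. As the profile is sealed, her utility is at most $\frac{c+1}{(1-\Lambda)(\Delta+1)}$. At most $c+2$ red agents have positive utility. So the welfare of a NE is at most
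$$\frac{c+1}{1-\Lambda}+c+2\le\frac{2c+3}{1-\Lambda}\le\frac{25}{\Lambda(1-\Lambda)}.$$

The game has $3m/4$ empty nodes. For large $m$, there is therefore a spread profile in which all nodes at distance two from a blue agent are empty. Since $H$ has no triangles, each of the $\Delta b$ red neighbors of blue agents then has ratio $1$. The welfare of this profile exceeds $\Delta b/2\ge\Delta^2/4$. This proves the lower bound, and (1) gives the matching upper bound. ∎

## 4 Discussion and Future Work

For a fixed peak and large degree, selecting the best equilibrium does not improve the worst-case guarantees in (1), apart from an additive $1/\Delta$ for the DoI and a constant factor for the utilitarian welfare. For a small minority and $\Lambda\le1/(\Delta+1)$, the guarantee for the DoI improves to order $\sqrt\Delta$.

### 4.1 Comparison with Earlier Bounds on Regular Graphs

For fixed $\Lambda\le\frac12$, the swap version has constant PoS on regular graphs [Bilò et al. 2022]. By Theorem 3.2, the PoS of the jump version on such graphs can be $\Delta-O(1)$.

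Friedrich et al. [2023, Corollary 4.10] state that the PoS is $1$ on regular graphs with an independent set of size $b+e$. Our regular examples have no such set, and we do not use that statement. We note that it needs a correction, because its derivation counts the neighborhoods of the blue agents as if they were disjoint.

For a counterexample, take the three-dimensional cube with $b=2$, $e=1$ and $\Lambda=\frac12$. It has an independent set of size four. All seven agents are non-segregated exactly when the blue agents are antipodal. In that case, the blue agent who is not adjacent to the empty node improves from $p(\frac14)$ to $p(\frac12)$ by jumping. So the PoS is at least $7/6$.

### 4.2 Directions for Future Work

For small minorities, our results do not determine the order of the PoS when $1/(\Delta+1)<\Lambda<1/\Delta$. For each peak this concerns at most one value of $\Delta$, and it would be interesting to locate the transition inside this window.

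Our lower bounds above the threshold use graphs with large girth or strong expansion. Residential areas are closer to planar graphs, and we do not know whether a similar threshold occurs there. Finally, Theorem 3.8 is tight only for a fixed peak. How the utilitarian PoS depends on $\Lambda$ as the peak approaches $1/\Delta$ remains open.
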